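\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\trdeg}{\operatorname{trdeg}}

\begin{document}

\title[Separating transmission from selection bias]{Separating transmission from time-varying selection bias using disaggregated case counts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A rise in reported cases may reflect more transmission or more testing. We show that disaggregated counts can tell the two apart. Suppose counts are reported for $K$ units, such as counties or viral lineages, that share a reproduction number and a testing mechanism on each day, up to noise with short memory. Both may change from day to day, with no smoothness, and may react to past data. The generation interval and the curve of detectability after infection are unknown apart from their maximal lags $L\ge3$ and $m\ge1$. Under a rank condition, and for parameters outside an algebraic hypersurface, we prove that the covariances of $4(L+m)$ days of counts with $L$ earlier days determine the reproduction numbers up to one constant factor and the selection rates up to a factor $c\lambda^t$. The estimation error is of order $K^{-1/2}$. If the mean generation interval is known, the reproduction number therefore needs no random sample. If it is unknown and false positives can be subtracted, two random samples are necessary and sufficient in this model to recover the whole prevalence curve. Without detection delay, a closed-form estimator works for every path of transmission and selection. In a gamma--Poisson submodel the rate $K^{-1/2}$ is optimal however many cases each unit reports, and aggregated counts admit no consistent estimator.
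\end{abstract}

\maketitle

\section{Introduction}

During an epidemic, policy is set largely from daily counts of positive tests. Who gets tested depends on eligibility rules, capacity, symptoms and public concern, all of which change as quickly as transmission does. Dempsey \cite{Dempsey}, building on Meng \cite{Meng}, showed how this selection combines with test error to distort estimates of prevalence and of the effective reproduction number $R_t$. His remedy uses random samples repeated over time, together with covariates that explain who is tested. He also cautioned that an epidemic model will often fail to identify selection without strong assumptions on its form, and that one random sample may not anchor quantities that vary in time. Two questions remain. Can $R_t$ be learned from case counts when selection changes in an unknown way? And how many random samples does a prevalence curve require?

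This paper has two objectives. The first is to establish what counts cannot provide when the path of selection is unrestricted. A statewide series cannot estimate $R_t$ consistently, even with a known generation interval (Theorem~\ref{thm:lower}). Counts at any resolution leave the level of prevalence and one exponential trend undetermined (Lemma~\ref{lem:tilt}).

The second objective is to show that disaggregated counts determine everything else. We consider $K$ units that share their daily transmission and testing rates. A chance excess of infections in one unit is passed on through later generations, and the way it is passed on depends on $R_t$. Selection only rescales each day's counts. Certain ratios of regression coefficients across units are therefore free of selection. Our main result, Theorem~\ref{thm:main}, is that these ratios determine $R_t$, the generation interval and the detection curve, up to the ambiguity of Lemma~\ref{lem:tilt}. It requires short-memory noise, a rank condition, kernels of known finite length, and parameters outside a hypersurface. Under these conditions, and with false positives removed, two random samples calibrate the prevalence curve on a window of any fixed length (Corollary~\ref{cor:surveys}).

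\begin{remark}[Scope]
The results concern identification and rates as $K\to\infty$ over a fixed time window. We analyse no data, and the constants in the rates may be large. The essential assumption is that differences between units in transmission and testing do not persist; see Section~\ref{sec:discussion}.
\end{remark}

\subsection{Related work}

Renewal estimators of $R_t$ \cite{Fraser,Cori} tolerate under-reporting when its rate is constant. Methods for a changing rate specify it, model it through testing volume, or calibrate it with surveys and deaths \cite{Azmon,Quick,Irons,Goldstein}. Hay et al.\ \cite{Hay} use cross-sectional viral loads in place of counts. Louca et al.\ \cite{Louca} describe what phylogenies can identify when rates vary freely in time.

The closest earlier work uses fluctuations in the counts. Wilting and Priesemann \cite{WP} observed that constant subsampling cancels from ratios of lagged regression slopes, which yields a constant reproduction number. Bracher and Held \cite{BH} showed that endemic--epidemic models with different reporting probabilities can share their second moments. They allow time-varying parameters, but take the reporting probability as an input. A constant reporting probability is identified in a Poisson autoregression \cite{Under}. We know of no earlier result that separates two unrestricted paths of transmission and selection using counts alone, with or without known kernels.

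Several of our tools come from other fields. Lagged instruments for panel autoregressions with time-varying coefficients and measurement error appear in \cite{HNR}. Without delay, our coefficients have an age--period--cohort form, and the exponential ambiguity is the classical one for such models \cite{Holford}. That realized generation intervals reflect epidemic growth is explained in \cite{CD}. Recovering unknown gains from a \emph{known} subspace is the blind calibration problem \cite{BN}; here the subspace is unknown as well. Stabilization of transcendence degrees is used for differential equation models in \cite{OPPS}.

\section{Testing and disaggregated data}

\subsection{Transmission, selection and measurement error}

On day $t$, let $J_t,P_t,Y_t\in\mathbb R^K$ hold the per capita new infections, active infections and positive tests in the $K$ units. Only $Y_t$ is observed. Over a fixed finite range of days,
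\begin{align}
J_t&=R_t\sum_{s=1}^L w_sJ_{t-s}+\iota_t\mathbf 1+\varepsilon_t,\label{eq:J}\\
P_t&=\sum_{a=0}^m b_aJ_{t-a}+\zeta_t,\label{eq:P}\\
Y_t&=\rho_tP_t+\nu_t\mathbf 1+\eta_t.\label{eq:Y}
\end{align}
Here $w$ is the generation interval, with $\sum_sw_s=1$, and $b_a$ is the chance that an infection of age $a$ is detectable. The term $\iota_t$ is the rate of infection from outside the unit, so $R_t$ refers to transmission within units. The lags $L$ and $m$ are known.

Equation \eqref{eq:Y} contains both selection and test error. If infected and uninfected people are tested with probabilities $\pi_{1,t}$ and $\pi_{0,t}$, and the error rates are $FN_t$ and $FP_t$, then
\[
\rho_t=\pi_{1,t}(1-FN_t)-\pi_{0,t}FP_t,\qquad \nu_t=\pi_{0,t}FP_t .
\]
Testing may thus depend directly on infection status. If $FP_t$ is known, subtracting $FP_t$ times the number of tests from the positives gives \eqref{eq:Y} with $\nu_t=0$ and $\rho_t=\pi_{1,t}(1-FN_t-FP_t)$.

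The scalars $R_t,\rho_t,\iota_t,\nu_t$ are unknown and may be random. For example, they may depend on earlier counts. We assume throughout that all $w_s,b_a,R_t,\rho_t$ lie in a fixed compact subset of $(0,\infty)$.

\subsection{Assumptions}

Write $\bar x$ for the average of $x\in\mathbb R^K$, and $\ip xy=K^{-1}\sum_k(x_k-\bar x)(y_k-\bar y)$ for the covariance across units. Limits are taken as $K\to\infty$ along any sequence of models with the same constants.

\begin{assumption}[Short memory]\label{as:noise}
The processes are adapted to a filtration $(\mathcal G_t)$. For a known $\ell\ge0$ and each $\xi_t\in\{\varepsilon_t,\zeta_t,\eta_t\}$, the coordinates of $\xi_t$ have mean zero and are uncorrelated given $\mathcal G_{t-\ell-1}$. The fourth moments of $\xi_{k,t}$, $J_{k,t}-\bar J_t$ and $Y_{k,t}-\bar Y_t$, averaged over $k$, are at most a constant $\kappa$.
\end{assumption}

No distribution is specified. The assumption allows superspreading, random durations of detectability, and local shocks to transmission or testing that are independent across units and days.

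Fix a set $U$ of $L$ early days, which serve as instruments, and define the vectors
\[
z_t=(\ip{Y_t}{Y_u})_{u\in U},\qquad j_t=(\ip{J_t}{Y_u})_{u\in U}
\]
in $\mathbb R^L$. The $z_t$ are observed.

\begin{assumption}[Rank condition at day $t_0$]\label{as:rank}
We have $\max U<t_0-\ell$, and the inverse of the matrix $[\,j_{t_0},\dots,j_{t_0+L-1}]$ is $O_p(1)$.
\end{assumption}

\begin{lemma}\label{lem:moments}
Under Assumption~\ref{as:noise}, $\bar\eta_t=O_p(K^{-1/2})$ and $j_t=O_p(1)$. For $t>\max U+\ell$,
\begin{equation}\label{eq:moments}
j_t=R_t\sum_{s=1}^Lw_sj_{t-s}+O_p(K^{-1/2}),\qquad
z_t=\rho_t\sum_{a=0}^mb_aj_{t-a}+O_p(K^{-1/2}).
\end{equation}
\end{lemma}

Chance variation in infections is enough to give the rank condition in the following cases.

\begin{lemma}\label{lem:rank}
Let Assumption~\ref{as:noise} hold, and let $U$ be $L$ consecutive days with $\max U<t_0-\ell$. Suppose that $\ip{\varepsilon_t}{J_u}=o_p(1)$ for $u<t$, that $\ip{J_t}{\zeta_u}$ and $\ip{J_t}{\eta_u}$ are $o_p(1)$ for all $t,u$, and that $1/\ip{\varepsilon_u}{\varepsilon_u}=O_p(1)$ for $u\in U$. If $m=0$, or if there are no infections before $U$, then Assumption~\ref{as:rank} holds.
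\end{lemma}

See Appendix~\ref{app:tech} for both proofs. Our estimators of $R_t$ are unchanged when all counts are multiplied by a constant, so the assumptions may be checked on any convenient scale.

\section{Limits of case-count data}

\subsection{An exact ambiguity}

\begin{lemma}[Tilting]\label{lem:tilt}
Let $\lambda,c,c'>0$ and $M(\lambda)=\sum_s\lambda^sw_s$. The substitution
\begin{gather*}
w_s\mapsto\lambda^sw_s/M(\lambda),\quad R_t\mapsto M(\lambda)R_t,\quad b_a\mapsto c'\lambda^ab_a,\quad \rho_t\mapsto\rho_t/(c\lambda^t),\\
(P_t,\zeta_t)\mapsto c\lambda^t(P_t,\zeta_t),\qquad (J_t,\iota_t,\varepsilon_t)\mapsto (c/c')\lambda^t(J_t,\iota_t,\varepsilon_t)
\end{gather*}
leaves the counts unchanged. It preserves \eqref{eq:J}--\eqref{eq:Y} and both assumptions, with new constants.
\end{lemma}

This is checked by direct substitution. To describe what survives tilting, put $\lambda_0=w_1/w_2$ and
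\begin{equation}\label{eq:norm}
w^\circ_s=\lambda_0^{s-1}\frac{w_s}{w_1},\quad b^\circ_a=\lambda_0^a\frac{b_a}{b_0},\quad R^\circ_t=\lambda_0w_1R_t,\quad \rho^\circ_t=\lambda_0^{-t}\rho_t,\quad r_t=\frac{\rho_t^\circ}{\rho_1^\circ}.
\end{equation}
Then $w_1^\circ=w_2^\circ=b_0^\circ=r_1=1$. Two parameter sets are tilts of one another exactly when they have the same $(w^\circ,b^\circ,R^\circ,r)$. These quantities are the most that counts could reveal in this model.

\subsection{More cases do not help}

Consider the following submodel, written in counts, with $m=0$, $L\ge2$ and $w$ known. The units are independent and start from $J_{k,t}=N$ for $t\le0$. For $1\le t\le T$, given the past,
\begin{equation}\label{eq:sub}
J_{k,t}\sim\text{Gamma}\Big(R_t\sum_sw_sJ_{k,t-s},\,1\Big),\qquad Y_{k,t}\mid J\sim\text{Poisson}(\rho_tJ_{k,t}).
\end{equation}
The gamma law has the stated shape and unit scale. The parameters $R_t\in[1,2]$ and $\rho_t\in[1/4,1/2]$ are nonrandom.

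\begin{theorem}\label{thm:lower}
Fix $1\le t\le T$. There is $c>0$, depending only on $T$, such that for all $K\ge1$ and $N\ge1$, every estimator based on the counts in \eqref{eq:sub} satisfies
\[
\sup_{R,\rho}\ \Pr\big(|\hat R_t-R_t|\ge cK^{-1/2}\big)\ge1/4 .
\]
For estimators based only on the daily totals $\sum_kY_{k,u}$, $1\le u\le T$, the same holds with $c$ in place of $cK^{-1/2}$.
\end{theorem}

See Appendix~\ref{app:lower} for the proof. The bound does not involve $N$. When selection is unrestricted in time, the effective sample size for $R_t$ is at most of the order of the number of units, however many cases they report.

\section{Separating transmission from selection}

\subsection{Ratios that are free of selection}

Say that a sequence of vectors $z_t$ in dimension $L$ is in \emph{general position} if any $L$ out of any $L+1$ consecutive vectors are independent. There are then unique nonzero coefficients with
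\[
z_t=\sum_{s=1}^L\alpha_{t,s}z_{t-s}.
\]
For the observed $z_t$, these are the instrumental-variable coefficients of today's counts on those of the previous $L$ days. Define
\begin{equation}\label{eq:ratios}
I_{t,s}=\frac{\alpha_{t,1}\,\alpha_{t-1,s-1}}{\alpha_{t,s}},\qquad 2\le s\le L.
\end{equation}
This compares two routes from day $t-s$ to day $t$, one passing through day $t-1$ and one direct. Multiplying each $z_t$ by a scalar $\rho_t$ multiplies both routes by $\rho_t/\rho_{t-s}$, so $I_{t,s}$ does not change. It is also unchanged when one invertible matrix is applied to all the $z_t$.

Without detection delay, one of these ratios gives the reproduction number.

\begin{theorem}[No delay]\label{thm:nodelay}
Let $m=0$ and $L\ge2$. Suppose Assumption~\ref{as:noise} holds, and Assumption~\ref{as:rank} holds at $t_0=t-L$. Then, for every path of transmission and selection within the standing bounds,
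\[
\frac{w_2}{w_1^2}\cdot\frac{\alpha_{t,1}\,\alpha_{t+1,1}}{\alpha_{t+1,2}}=R_t+O_p(K^{-1/2}),\qquad
\frac{w_1}{w_2}\cdot\frac{\alpha_{t+1,2}}{\alpha_{t+1,1}}=\frac{\rho_t}{\rho_{t-1}}+O_p(K^{-1/2}).
\]
\end{theorem}

See Appendix~\ref{app:tech} for the proof. In the submodel \eqref{eq:sub}, for $2L<t<T$, this rate holds uniformly in $N$ and so matches Theorem~\ref{thm:lower}.

\subsection{Unknown generation interval and detection curve}

When $m\ge1$, each day's counts mix several cohorts of infections. The coefficients $\alpha_{t,s}$ then depend nonlinearly on $w$, on $b$ and on $m+1$ reproduction numbers, and no single ratio isolates $R_t$.

Consider the window of days $1,\dots,T$ and the parameter
\[
\theta=(w_3^\circ,\dots,w_L^\circ,\ b_1^\circ,\dots,b_m^\circ,\ R^\circ_{L-m+1},\dots,R^\circ_T).
\]
Let $e_{1-m},\dots,e_{L-m}$ be the standard basis in dimension $L$, and define
\begin{equation}\label{eq:ev}
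e_t=R_t^\circ\sum_{s=1}^Lw_s^\circ e_{t-s}\quad(L-m<t\le T),\qquad
v_t=\sum_{a=0}^mb_a^\circ e_{t-a}\quad(1\le t\le T).
\end{equation}
The entries of $v_t=v_t(\theta)$ are polynomials in $\theta$. By \eqref{eq:moments}, the observed $z_t$ is close to $r_tAv_t(\theta)$ for an unknown matrix $A$. Let $(\hat\theta,\hat r,\hat A)$ minimize, to within $1/K$,
\begin{equation}\label{eq:ls}
\sum_{t=1}^T|z_t-r_tAv_t(\theta)|^2\qquad\text{subject to } r_1=1.
\end{equation}
Write $I(\theta)$ for the ratios \eqref{eq:ratios} of the sequence $v_t(\theta)$, for $L+2\le t\le T$.

\begin{theorem}[Main theorem]\label{thm:main}
Let $L\ge3$, $m\ge1$ and $T\ge4(L+m)$. There are a nonzero polynomial $Q$ and a rational map $\Psi$ with the following properties.
\begin{enumerate}
\item If $Q(\theta)\ne0$, then the $v_t(\theta)$ are in general position and $\theta=\Psi(I(\theta))$. No other parameter value has the same ratios.
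\item Suppose Assumption~\ref{as:noise} holds, Assumption~\ref{as:rank} holds at $t_0=1-m$, and $\theta$ stays in a fixed compact subset of $\{Q\neq0\}$. Then
\[
\hat\theta-\theta=O_p(K^{-1/2}),\qquad \hat r-r=O_p(K^{-1/2}).
\]
\end{enumerate}
\end{theorem}

Thus the counts determine every quantity in \eqref{eq:norm} that survives tilting, on the stated range of days. The identification is global, and the selection rates play no part in the exceptional set.

Appendix~\ref{app:main} contains the proof. Its first step is a dimension count. Each new day brings one new unknown and $L-1$ new ratios, and after $2(L+m)$ days further ratios can say nothing more about the dimension of the earlier unknowns. From then on, each new reproduction number is a free variable, even given the past of a second solution. The second step is geometric. Letting these free variables move forces two solutions to have the same vectors $e_t$, and hence the same parameters.

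\begin{remark}[The restrictions]
Part (1) is false for $L=2$, where there are $T-3$ ratios and $T+2m-2$ unknowns. The exceptional set cannot be removed either. If $R_t$ is constant over the whole window, then $v_t$ obeys the same recursion as $e_t$. The ratios then do not depend on $b$, although $I_{t,2}$ still equals $R^\circ_t$. We prove that $Q$ and $\Psi$ exist but do not compute them, and the estimator \eqref{eq:ls} does not use them.
\end{remark}

\subsection{How many random samples are needed}

By a \emph{random sample of size $n$} on day $t\in\{1,\dots,T\}$ we mean an estimate of the prevalence $\bar P_t$ with error $O_p(n^{-1/2})$, whose distribution depends on the epidemic only through $P_t$.

\begin{corollary}\label{cor:surveys}
Assume the conditions of Theorem~\ref{thm:main}(2). Statements about prevalence, and all of part (c), also assume that $\nu_t$ is known and that $\bar P_t$ stays in a compact subset of $(0,1)$. Reproduction numbers refer to days $L-m<t\le T$, and prevalences to days $1\le t\le T$.
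\begin{enumerate}
\item[(a)] With no outside information, all ratios $R_t/R_u$ can be estimated at rate $K^{-1/2}$.
\item[(b)] If the mean of $w$ is known, then $R_t$, $w$ and $\bar P_t/\bar P_u$ can be estimated at rate $K^{-1/2}$. One random sample then gives every $\bar P_t$ at rate $K^{-1/2}+n^{-1/2}$.
\item[(c)] If $w$ is unknown, random samples on two different days give $R_t$, $w$ and every $\bar P_t$ at rate $K^{-1/2}+n^{-1/2}$.
\item[(d)] These numbers of samples are minimal in the model. With known $w$ and no sample, $\bar P_t$ has no consistent estimator. With unknown $w$ and one sample, neither $R_t$ nor the prevalence on any other day has one.
\end{enumerate}
\end{corollary}

See Appendix~\ref{app:tech} for the proof. Part (d) is relative to \eqref{eq:J}--\eqref{eq:Y}, which restrict only conditional means and correlations. A fully specified count distribution may identify more.

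\section{Discussion}\label{sec:discussion}

\subsection*{Resolution versus volume}
The statewide total of a million cases cannot separate transmission from selection in \eqref{eq:sub}. The same cases reported by unit can, with an error governed by the number of units. This gives a further reason for the granular reporting urged in \cite{Dempsey}, and it requires no covariates on those tested.

\subsection*{What the model contributes}
We replace assumptions about how selection changes over time by the assumption that units share it. This can fail for counties, which may have their own lasting trends in testing or immunity. The method can then be applied only within groups of comparable units. The assumption is more natural for lineages that circulate in one population and do not differ in transmissibility or severity. It is also testable in principle, since there are $L-1$ ratios per day and only one new unknown.

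\subsection*{Use in practice}
Instruments at long lags can be weak, particularly when $L$ is large, and the error of the estimator grows near the exceptional set. The smallest singular value of $[z_1,\dots,z_L]$ should be examined in any application. We have not studied efficient weighting or the dependence of the constants on $T$. Random samples remain valuable as checks on the model, even where two would suffice to calibrate it.

\appendix

\section{Notation glossary}

\begin{tabular}{ll}
$K$, $T$ & number of units; length of the window\\
$J_t,P_t,Y_t$ & new infections, active infections, positive tests\\
$R_t,\rho_t$ & reproduction number; selection rate net of test error\\
$w,b$ & generation interval (lags $1$ to $L$); detection curve (lags $0$ to $m$)\\
$U,\ell$ & instrument days; memory of the noise\\
$z_t,j_t$ & covariances of $Y_t$ and $J_t$ with the instruments\\
$\alpha_{t,s},I_{t,s}$ & regression coefficients; selection-free ratios\\
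$\theta,r$ & parameters that survive tilting
\end{tabular}

\section{Technical details}\label{app:tech}

\subsection{Proof of Lemma~\ref{lem:moments}}
Let $\xi_t$ be a noise vector and $u<t-\ell$. We have $\ip{\xi_t}{Y_u}=K^{-1}\sum_k\xi_{k,t}(Y_{k,u}-\bar Y_u)$. Conditioning on $\mathcal G_{t-\ell-1}$ removes the cross terms from its square, so by Cauchy--Schwarz
\[
E\ip{\xi_t}{Y_u}^2=K^{-2}\sum_kE\big[\xi_{k,t}^2(Y_{k,u}-\bar Y_u)^2\big]\le\kappa/K .
\]
Similarly $E\bar\eta_t^2\le\kappa^{1/2}/K$, and the moment bounds give $j_t=O_p(1)$. Now take covariances of \eqref{eq:J}--\eqref{eq:Y} with $Y_u$. Multiples of $\mathbf 1$ drop out. The scalars $R_t$ and $\rho_t$ factor out for every realization, so their randomness plays no role. \qed

\subsection{Proof of Lemma~\ref{lem:rank}}
Let $G=(\ip{J_t}{J_u})_{t,u\in U}$ and $C=(\ip{\varepsilon_t}{J_u})_{t,u\in U}$. Up to $o_p(1)$, the matrix $C$ is triangular with diagonal $\ip{\varepsilon_u}{\varepsilon_u}$. Its entries are $O_p(1)$, so $C^{-1}=O_p(1)$. By Cauchy--Schwarz,
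\[
|Cx|^2\le\Big(\sum_{t\in U}\ip{\varepsilon_t}{\varepsilon_t}\Big)x^\top Gx\qquad\text{for all }x,
\]
and hence $G^{-1}=O_p(1)$.

For $t>\max U$ and $u\in U$ we have $\ip{J_t}{J_u}=R_t\sum_sw_s\ip{J_{t-s}}{J_u}+o_p(1)$. So the matrix of $\ip{J_t}{J_u}$, for $t_0\le t<t_0+L$ and $u\in U$, is $\Gamma G+o_p(1)$. Here $\Gamma$ is a product of companion matrices with determinants $\pm R_tw_L$, so it has a bounded inverse.

Finally, $\ip{J_t}{Y_u}=\rho_u\sum_ab_a\ip{J_t}{J_{u-a}}+o_p(1)$. In either case of the lemma, only terms with $u-a\in U$ contribute. Passing from $J_u$ to $Y_u$ therefore multiplies the matrix by a triangular matrix with diagonal $\rho_ub_0$, which also has a bounded inverse. \qed

\subsection{Proof of Theorem~\ref{thm:nodelay}}
By \eqref{eq:moments}, $z_u=\rho_ub_0j_u+O_p(K^{-1/2})$ for $u\ge t-L$. Hence, for $u\in\{t,t+1\}$,
\[
z_u=\sum_{s=1}^LR_uw_s\frac{\rho_u}{\rho_{u-s}}\,z_{u-s}+O_p(K^{-1/2}).
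\]
The matrix $[z_{u-1},\dots,z_{u-L}]$ has an $O_p(1)$ inverse. For $u=t$ this follows from Assumption~\ref{as:rank}, and for $u=t+1$ from one further step of the recursion, as $R_tw_L$ is bounded below. Thus
\[
\alpha_{u,s}=R_uw_s\rho_u/\rho_{u-s}+O_p(K^{-1/2}).
\]
The leading terms are bounded away from $0$ and $\infty$, and substitution gives both formulas. \qed

\subsection{Proof of Corollary~\ref{cor:surveys}}
Part (a) holds because $R_t/R_u=R_t^\circ/R_u^\circ$. For (b) and (c), note that \eqref{eq:norm} and Lemma~\ref{lem:moments} give
\[
w_s=\frac{\lambda_0^{-s}w_s^\circ}{\sum_i\lambda_0^{-i}w_i^\circ},\qquad
R_t=R_t^\circ\sum_s\lambda_0^{-s}w_s^\circ,\qquad
\frac{\bar Y_t-\nu_t}{r_t}=\rho_1^\circ\lambda_0^t\bar P_t+O_p(K^{-1/2}).
\]
By Theorem~\ref{thm:main}, only $\lambda_0$ and $\rho_1^\circ$ remain to be estimated.

The derivative of the mean of $w$ with respect to $\log\lambda_0$ is minus the variance of $w$, which is bounded away from zero. A known mean therefore determines $\lambda_0$ as a smooth function of $w^\circ$. One sample then gives $\rho_1^\circ$ through the third equation. If the mean is unknown, two samples give two linear equations in $\log\rho^\circ_1$ and $\log\lambda_0$, and these are nonsingular because the days differ.

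For (d), apply Lemma~\ref{lem:tilt} with constants close to $1$. Taking $\lambda=1$ and $c\ne1$ changes every $\bar P_t$, but not $w$ or the counts. Given a sample on day $t_1$, take $\lambda\ne1$ and $c=\lambda^{-t_1}$. The counts and $P_{t_1}$ are unchanged. However, $R_t$ is multiplied by $M(\lambda)\neq1$, and $\bar P_t$ by $\lambda^{t-t_1}$. Tilting does not change $\theta$, so both models satisfy the hypotheses. \qed

\section{Proof of the main theorem}\label{app:main}

Until Section~\ref{app:finish} we drop the superscript $\circ$, so that $w_1=w_2=b_0=1$. We take $\theta$ to be a complex point whose coordinates are algebraically independent over $\mathbb Q$. A nonzero polynomial with rational coefficients cannot vanish at $\theta$. To prove that vectors are independent, it is therefore enough to check this at one special parameter value.

We write $x\parallel y$ when $x$ and $y$ are linearly dependent. A vector is \emph{over} a field $E\subset\mathbb C$ if its entries lie in $E$.

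\subsection{Preliminaries}

Any $L$ consecutive vectors $e_t$ form a basis, because $R_tw_L\ne0$. For $L+2\le t\le T$ put
\[
f_t=\sum_{s=1}^Lw_se_{t-s},\qquad g_t=\sum_{a=1}^mb_ae_{t-a},\qquad p_t=b_1f_t-g_t .
\]
Then $e_t=R_tf_t$ and $v_t=R_tf_t+g_t$. Define
\[
H_t=\spn(f_t,g_t)=\spn(e_t,v_t).
\]
The term in $e_{t-1}$ cancels from $p_t$.

\begin{lemma}\label{lem:generic}
The following hold whenever the vectors are defined.
\begin{enumerate}
\item[(a)] The $v_t$ are in general position.
\item[(b)] No $v_t$ is parallel to any $e_u$. In particular $\dim H_t=2$.
\item[(c)] If $m\ge2$ and $t\ge L+2$, then $e_{t-1}\notin H_t$ and $p_{t+2}\notin H_t$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) At $b_1=\dots=b_m=0$ we have $v_t=e_t$, and all coefficients in the recursion for $e_t$ are nonzero.

(b) The $e_u$ do not depend on $b$. If $v_t\wedge e_u=\sum_ab_a\,e_{t-a}\wedge e_u$ vanished, then $e_u\neq 0$ would be parallel to both $e_t$ and $e_{t-1}$, which is impossible.

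(c) Set $b_3=\dots=b_m=0$ and use the basis $e_t,\dots,e_{t-L+1}$. Modulo $e_t$,
\[
v_t\equiv b_1e_{t-1}+b_2e_{t-2},\qquad p_{t+2}\equiv b_1\sum_{s=3}^Lw_se_{t+2-s}.
\]
The first expression is not parallel to $e_{t-1}$. The minor of the two expressions on $(e_{t-1},e_{t-2})$ is $b_1^2w_4-b_1b_2w_3$, with $w_4=0$ if $L=3$. This is a nonzero polynomial.
\end{proof}

We use two elementary facts. The first follows by substituting into linear equations over $E$ that define $S$.

\begin{itemize}
\item[(F1)] Let $S$ be spanned by vectors over $E$, let $y,y'$ be over $E$, and let $x$ be transcendental over $E$. If $xy+y'\in S$, then $y\in S$ and $y'\in S$.
\item[(F2)] The vectors $v_{t-L-1},\dots,v_{t-1}$ and the ratios $I_t=(I_{t,2},\dots,I_{t,L})$ rationally determine $v_t$ up to a scalar.
\end{itemize}

For (F2), the given vectors determine $\alpha_{t-1,\cdot}$, and $\alpha_{t,s}/\alpha_{t,1}=\alpha_{t-1,s-1}/I_{t,s}$.

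Now suppose that two sequences $v_t$ and $v_t'$ in general position have the same ratios. Their first $L+1$ vectors are projective frames. So there is an invertible matrix $B$, over the field generated by those vectors, with $Bv_t'\parallel v_t$ for $t\le L+1$. The ratios are unchanged by $B$ and by rescaling. Induction with (F2) therefore gives $Bv'_t\parallel v_t$ for all $t$.

\subsection{Counting dimensions}

For $L+1\le n\le T$ define the fields
\[
F_n=\mathbb Q(w,b,R_t:t\le n),\qquad D_n=\mathbb Q(I_t:L+2\le t\le n)\subset F_n .
\]
Here $\trdeg F_n=n+2m-2$ and $D_{L+1}=\mathbb Q$. Let $d(n)=\trdeg(F_n/D_n)$ and $n_1=2L+2m$.

\begin{lemma}\label{lem:count}
For $n_1<n\le T$ we have $\trdeg(D_n/D_{n-1})=1$ and $d(n)=d(n_1)$.
\end{lemma}

\begin{proof}
Let $\Delta(n)=\trdeg(D_n/D_{n-1})$, so that $d(n-1)-d(n)=\Delta(n)-1$.

First, $\Delta(n)\ge1$. By (F2), the direction of $v_n=R_nf_n+g_n$ is defined over $F_{n-1}(I_n)$. The vectors $f_n,g_n$ are independent and over $F_{n-1}$, so $R_n\in F_{n-1}(I_n)$. Hence $I_n$ is not algebraic over $F_{n-1}$, which contains $D_{n-1}$.

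Second, $\Delta$ is nonincreasing. The ratios do not depend on the initial basis in \eqref{eq:ev}. So $(I_{L+3},\dots,I_{n+1})$ is obtained from $(I_{L+2},\dots,I_n)$ by the substitution $R_t\mapsto R_{t+1}$, and the two tuples satisfy the same algebraic relations. Therefore
\[
\Delta(n+1)\le\trdeg\big(\mathbb Q(I_{L+3},\dots,I_{n+1})/\mathbb Q(I_{L+3},\dots,I_n)\big)=\Delta(n).
\]

The decrements of $d$ are thus nonnegative, nonincreasing integers. Their sum is at most $d(L+1)=L+2m-1$. They must vanish for $n>(L+1)+(L+2m-1)=n_1$.
\end{proof}

\subsection{Two solutions must coincide}

Write $d=d(T)$.

\begin{lemma}\label{lem:rigid}
Let $\sigma:F_T\to\mathbb C$ be a field embedding that fixes $D_T$. Suppose the compositum of $F_T$ and $\sigma F_T$ has transcendence degree $2d$ over $D_T$. Then $\sigma$ is the identity.
\end{lemma}

\begin{proof}
Use primes for the objects built from $\theta'=\sigma\theta$. This point also has algebraically independent coordinates, so Lemma~\ref{lem:generic} applies to it. It has the same ratios as $\theta$.

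Let $E_n$ be the compositum of $F_n$ and $\sigma F_n$. Apply the matrix $B$, which is over $E_{L+1}$, to all primed vectors. Then
\begin{equation}\label{eq:par}
v_t'\parallel v_t\qquad(1\le t\le T).
\end{equation}
In both systems, $e_t$ and $v_t$ are over $E_t$, the vectors $f_t$ and $g_t$ are over $E_{t-1}$, and $p_t$ is over $E_{t-2}$, whenever these fields are defined.

\smallskip
\emph{Step 1: late reproduction numbers are free.}
Let $t\ge L+2$. By \eqref{eq:par} and the independence of $f_t$ and $g_t$, the number $R_t$ is the unique solution $x$ of the linear system $(xf_t+g_t)\wedge v_t'=0$. So $R_t\in E_{t-1}(R_t')$. By symmetry,
\[
E_t=E_{t-1}(R_t)=E_{t-1}(R'_t).
\]
Each day therefore adds at most one to the transcendence degree. On the other hand, Lemma~\ref{lem:count} and the hypothesis give
\[
\trdeg E_{n_1}\le\trdeg D_{n_1}+2d,\qquad \trdeg E_T=\trdeg D_{n_1}+(T-n_1)+2d .
\]
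So each day after $n_1$ adds exactly one. That is,
\begin{equation}\label{eq:free}
R_t\text{ and }R_t'\text{ are each transcendental over }E_{t-1}\qquad(n_1<t\le T).
\end{equation}

\smallskip
\emph{Step 2: $e_t'\parallel e_t$ for $n_1<t\le T-2$.}
For $t>n_1$ we have $R_t'f_t'+g_t'=v_t'\in H_t$, and $H_t$ is spanned by vectors over $E_{t-1}$. By \eqref{eq:free} and (F1), $f_t',g_t'\in H_t$. Thus $H_t'=H_t$.

If $m=1$, then $H_t=\spn(e_t,e_{t-1})$. Since $L\ge3$, we have $H_t\cap H_{t+1}=\spn(e_t)$. The same holds with primes, and the claim follows.

Let $m\ge2$. We first show that $p_t'\parallel p_t$ for $t\ge n_1+2$. Both vectors lie in $H_t$ and are over $E_{t-2}$. If they were independent, they would span $H_t$. Now $H_t$ contains $f_t$, which equals $R_{t-1}f_{t-1}$ plus a vector over $E_{t-2}$. By \eqref{eq:free} and (F1) we would have $f_{t-1}\in H_t$, contrary to Lemma~\ref{lem:generic}(c).

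Next let $n_1<t\le T-2$, and write
\[
p_{t+2}=(b_1-b_2)R_tf_t+y,\qquad p'_{t+2}=(b'_1-b'_2)R'_tf'_t+y',
\]
with $y,y'$ over $E_{t-1}$. As $p'_{t+2}$ is a multiple of $p_{t+2}\neq0$, it lies in $\spn(f_t,y)=\spn(e_t,p_{t+2})$. This space is spanned by vectors over $E_{t-1}$. By (F1), and since $b_1'\ne b_2'$, it contains $f_t'$. We also know that $f_t'\in H_t$. By Lemma~\ref{lem:generic}(c), the two spaces meet in $\spn(e_t)$. This proves the claim.

\smallskip
\emph{Step 3: the kernels agree.}
Write $e_t'=\mu_te_t$ for $n_1<t\le T-2$, with $\mu_t\ne0$. For $n_1+L<t\le T-2$, compare the two recursions in the basis $e_{t-1},\dots,e_{t-L}$. This gives
\begin{equation}\label{eq:apc}
\mu_tR_tw_s=R'_tw'_s\mu_{t-s}\qquad(1\le s\le L).
\end{equation}
The cases $s=1,2$ show that $\mu_{t-1}=\mu_{t-2}$. So $\mu_t$ is constant for $u_0\le t\le\tau$, where $u_0=n_1+L-1$ and $\tau=T-3$. Divide all primed vectors by this constant. Then \eqref{eq:par} still holds, and $e_t'=e_t$ for $u_0\le t\le\tau$. Because $T\ge4(L+m)$,
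\[
\tau-u_0\ge L+2m-2\ge\max(L,m).
\]

Taking $t=\tau$ in \eqref{eq:apc} now gives $R'_\tau=R_\tau$ and $w'=w$. Hence $f'_\tau=f_\tau$, and $g'_\tau=\sum_{a\ge1}b'_ae_{\tau-a}$ is over $E_{\tau-1}$. By \eqref{eq:par},
\[
0=v_\tau\wedge v'_\tau=R_\tau\,f_\tau\wedge(g'_\tau-g_\tau)+g_\tau\wedge(g'_\tau-g_\tau).
\]
Both wedge products on the right vanish by \eqref{eq:free}. Since $f_\tau$ and $g_\tau$ are independent, $g'_\tau=g_\tau$. In other words,
\[
\sum_{a=1}^m(b'_a-b_a)e_{\tau-a}=0 .
\]
Suppose $a$ is the least index with $b'_a\ne b_a$. The sum is then $(b_a'-b_a)R_{\tau-a}f_{\tau-a}$ plus a vector over $E_{\tau-a-1}$. As $\tau-a>n_1$, this contradicts \eqref{eq:free} and (F1) with $S=\{0\}$. So $b'=b$.

\smallskip
\emph{Step 4: extension to the whole window.}
Going forward, let $t>\tau$ and suppose $e'_u=e_u$ for $u_0\le u<t$. Then $v'_t-v_t=(R'_t-R_t)f_t$. This vector is parallel to $v_t$ by \eqref{eq:par}, so it vanishes by Lemma~\ref{lem:generic}(b). Hence $e'_t=e_t$.

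Going backward, let $1-m\le n<u_0$ and suppose $e'_u=e_u$ for $n<u\le T$. Solving the recursion at day $n+L$ for its last term gives
\[
e'_n-e_n=w_L^{-1}\big(1/R'_{n+L}-1/R_{n+L}\big)e_{n+L}.
\]
So $v'_{n+m}-v_{n+m}=b_m(e'_n-e_n)$ is a multiple of $e_{n+L}$. It is also parallel to $v_{n+m}$, and Lemma~\ref{lem:generic}(b) gives $e'_n=e_n$.

Thus $e'_t=e_t$ for all $t$, which forces $R'_t=R_t$ for all $t$. Hence $\theta'=\theta$.
\end{proof}

\subsection{Completion of the proof}\label{app:finish}

\emph{Part (1).}
Choose a transcendence basis of $F_T$ over $D_T$, and send it to $d$ complex numbers that are algebraically independent over $F_T$. This map extends to an embedding $\sigma$ that satisfies the hypothesis of Lemma~\ref{lem:rigid}. So $\sigma$ is the identity, which is possible only if $d=0$.

With $d=0$, every embedding of $F_T$ over $D_T$ satisfies the hypothesis. The finite separable extension $F_T/D_T$ therefore has only one embedding, and $F_T=D_T$.

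Consequently there are a polynomial $q$ and a polynomial map $\mathcal N$, with rational coefficients, such that $q(I(\theta))$ is not identically zero and
\begin{equation}\label{eq:inverse}
q(I(\theta))\,\theta=\mathcal N(I(\theta)).
\end{equation}
This is an identity of rational functions. It holds at every parameter value for which the $v_t$ are in general position.

Put $\Psi=\mathcal N/q$. Let $Q$ be the numerator of $q(I(\theta))$ multiplied by the determinants that define general position. It is nonzero by Lemma~\ref{lem:generic}(a). If $Q(\theta)\ne0$ and $I(\tilde\theta)=I(\theta)$, then \eqref{eq:inverse} at both points gives $\tilde\theta=\Psi(I(\theta))=\theta$.

\smallskip
\emph{Part (2).}
Let $\mathcal Z$ be the open set of real sequences $x=(x_1,\dots,x_T)$ in general position whose ratios $I(x)$ satisfy $q(I(x))\ne0$. Suppose that $x\in\mathcal Z$ has the form $x_t=\tilde r_t\tilde Av_t(\tilde\theta)$ with $\tilde r_1=1$. Then $\tilde A$ is invertible, no $\tilde r_t$ vanishes, and the $v_t(\tilde\theta)$ are in general position. By \eqref{eq:inverse} and the definition of $\alpha$,
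\[
\tilde\theta=\Psi(I(x)),\qquad
\frac{\tilde r_t}{\tilde r_{t-s}}=\frac{\alpha_{t,s}(x)}{\alpha_{t,s}(v(\tilde\theta))}\qquad(L<t\le T,\ 1\le s\le L).
\]
So $(\tilde\theta,\tilde r)=\Phi(x)$ for a fixed rational map $\Phi$ that is defined at every such $x$.

Return to the notation of the main text, and put $j_t^\circ=\lambda_0^tj_t$. By \eqref{eq:moments}, up to errors $O_p(K^{-1/2})$, the $j_t^\circ$ obey the recursion for $e_t$ in \eqref{eq:ev}, and $z_t=b_0\rho_t^\circ\sum_ab_a^\circ j^\circ_{t-a}$. Therefore
\[
z_t=z_t^0+O_p(K^{-1/2}),\qquad z^0_t=r_tAv_t(\theta),\qquad A=b_0\rho_1^\circ\,[\,j^\circ_{1-m},\dots,j^\circ_{L-m}].
\]
Both $A$ and $A^{-1}$ are $O_p(1)$. So, with probability as close to one as we wish, $z^0$ lies in a fixed compact subset of $\mathcal Z$ on which $\Phi$ is defined. The map $\Phi$ is Lipschitz on a neighbourhood of this set within $\mathcal Z$.

Let $\hat z_t=\hat r_t\hat Av_t(\hat\theta)$ be the fitted values in \eqref{eq:ls}. By minimality, $|\hat z-z|^2\le|z^0-z|^2+1/K$, so $\hat z-z^0=O_p(K^{-1/2})$. When $\hat z$ lies in that neighbourhood,
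\[
(\hat\theta,\hat r)-(\theta,r)=\Phi(\hat z)-\Phi(z^0),
\]
and the Lipschitz bound completes the proof. \qed

\section{Proof of the lower bound}\label{app:lower}

Here $C$ denotes constants that depend only on $T$. Fix $\delta\in(0,1]$. Under the null hypothesis, $R_u=1$ and $\rho_u=1/2$ for all $u$. Under the alternative, $R_t=1+\delta$ and $R_u=1$ for $u\ne t$. Let $N\mu_u$ be the mean of $J_{k,u}$ under the alternative, so that $1\le\mu_u\le1+\delta$, and set $\rho_u=1/(2\mu_u)$.

For one unit, put $X_u=J_{k,u}$ under the null and $X_u=J_{k,u}/\mu_u$ under the alternative. In both cases the counts given $X$ are independent Poisson$(X_u/2)$. It is therefore enough to bound the Kullback--Leibler divergence between the two laws of $X$.

Given the past, $X_u$ is gamma distributed. Under the null, its mean and shape both equal $\Lambda=\sum_sw_sX_{u-s}$. Under the alternative, its mean is $\tilde\Lambda=\sum_s\tilde w_sX_{u-s}$ and its shape is $\tilde a=\mu_u\tilde\Lambda$, where
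\[
\tilde w_s=R_uw_s\mu_{u-s}/\mu_u .
\]
These weights sum to one, and $(1+\delta)^{-1}\le\tilde w_s/w_s\le1+\delta$. Hence
\[
|\tilde\Lambda-\Lambda|\le\delta V,\qquad V=\sum_sw_s|X_{u-s}-\Lambda|\le2\Lambda .
\]

Let $\phi(x)=\log\Gamma(x)-x\log x+x$. The divergence between the two gamma laws is
\[
\big[\phi(\tilde a)-\phi(\Lambda)-(\tilde a-\Lambda)\phi'(\Lambda)\big]
+\tilde a\big[\Lambda/\tilde\Lambda-1-\log(\Lambda/\tilde\Lambda)\big].
\]
The series for the trigamma function gives $\phi''(x)\le x^{-2}$. Since $(1+\delta)^{-1}\le\tilde a/\Lambda\le(1+\delta)^2$, the first bracket is at most $C\delta^2$. The second term is at most $C\delta^2V^2/\Lambda$.

Under the null, $X_u-N$ is a sum of at most $T$ uncorrelated innovations of variance $N$, with coefficients in $[0,1]$. So $\operatorname{var}X_u\le TN$. It follows that $EV^2\le4TN$ and $\Pr(\Lambda<N/2)\le4T/N$. On the event $\Lambda<N/2$ we have $V^2/\Lambda\le4\Lambda<2N$. Therefore
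\[
E[V^2/\Lambda]\le8T+8T .
\]
Summing over days and units, the total divergence is at most $CK\delta^2$ for every $N$.

Take $\delta=2cK^{-1/2}$ with $c$ small. By Pinsker's inequality, the two laws of the counts are within $1/2$ in total variation. The two values of $R_t$ differ by $\delta$, so any estimator errs by at least $\delta/2$ with probability at least $1/4$ under one of them.

By additivity of the gamma and Poisson laws, the daily totals follow \eqref{eq:sub} with one unit and with $KN$ in place of $N$. This gives the second statement. \qed

\smallskip
It remains to check the uniformity claimed after Theorem~\ref{thm:nodelay}. Divide all counts in \eqref{eq:sub} by $\sqrt N$. The centred fourth moments are then bounded uniformly in $N\ge1$, so Assumption~\ref{as:noise} holds with $\ell=0$. The units are independent and identically distributed. Each rescaled $\varepsilon_{k,u}$ has variance at least one, and the population covariances that Lemma~\ref{lem:rank} requires to be small are zero. By Chebyshev's inequality, that lemma applies with $U=\{1,\dots,L\}$, uniformly in $N$.

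\end{document}
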